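# Singular values and the worst-case local error of the restricted Broyden methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the restricted Broyden methods in a space of finite or infinite dimension, with Ritter's interpolation step size or with nearly exact line searches. The starting point is close to a nondegenerate minimizer at which the Hessian satisfies a Lipschitz condition. We bound the error after $m$ steps by a product of $m$ factors, each of which is an earlier error or a singular value of the error in the initial matrix. The constants do not depend on the dimension. Ritter's $n$-step superquadratic convergence follows in a quantitative form. Conversely, for every dimension $n\ge2$ and every nonincreasing null sequence of singular value bounds at most one, a single BFGS run attains all the factors, the $m$-th one up to $c^{m^2}$. For such data this determines the worst-case error after $m$ steps up to constants that depend on $m$ only.

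*AMS Subject Classification:* 90C30, 90C53.

*Key words:* variable metric method, superlinear convergence, singular values, Jacobi matrix, binary partitions.

## 1. Introduction

The classical rate estimates for variable metric methods are expressed through the number $n$ of variables, and they give no information before step $n$. This paper determines how the error near a minimizer depends jointly on $n$, on the number of steps, and on the quality of the initial matrix.

Write $\epsilon_j$ for the error of the $j$-th iterate. Burmeister [1] proved $\epsilon_{j+n}=O(\epsilon_j^2)$ for the DFP method with exact line searches, and Stoer [16] extended this locally to the restricted Broyden class with inexact searches. Ritter [14, Theorem 2] obtained $\epsilon_{j+n}=o(\epsilon_j^2)$. Under an additional assumption on the run he also proved $\epsilon_{j+1}=O(\epsilon_j\epsilon_{j-n+1})$. This last estimate, discussed by Powell [13], can fail without such an assumption, as Xu and Hu [19] showed. The Q-order can even be one [10, 20]. Orders of Ritter's type are known without such assumptions for other updates, namely an adjoint Broyden method [6] and a BFGS method that takes its curvature pairs from eigenvectors [9].

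A second line of work gives estimates that are meaningful before step $n$. Winther [18] related the speed of conjugate gradients to the eigenvalues of a compact perturbation of the identity. Griewank [5] studied the role of compactness of the initial error for nonlinear secant methods in Hilbert space. The explicit bounds for classical updates in [7, 8, 15] have the form $(A/m)^{m/2}$ after $m$ steps, and the one in [7] is global.

We first prove a product bound that holds for all $n\le\infty$ and all $m$ (Theorem 1). It gives rates from the rank or the singular value decay of the initial matrix error (Theorem 2). It also sharpens Ritter's theorem: for finite $n$, only $O(\log\log(1/\tau))$ indices $j$ violate $\epsilon_{j+n}\le\tau\epsilon_j^2$ (Theorem 3). We then prove a converse for every dimension $n\ge2$ and every nonincreasing null sequence of singular value bounds at most one (Theorem 4). The two results together identify the local worst-case error after $m$ steps, up to constants depending on $m$ (Theorem 5).

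The upper bound comes from a Jacobi matrix attached to the nonlinear run. It is built from products of projections, in the spirit of Paige's analysis of the perturbed Lanczos process [12]. The converse follows a spectral measure along the run. Its last step, fitting a function to prescribed gradients, is the interpolation device used in [10, 19].

## 2. The restricted Broyden methods

Let $X$ be a real Hilbert space of dimension $n$, where $2\le n\le\infty$. A prime denotes transposition. For a bounded operator $A$ put
$$a_i(A)=\inf\{\|A-B\|:\operatorname{rank}B<i\}.$$
For a compact operator these are the singular values.

Let $G(x)$ be the Hessian of $F$ and $g_j=\nabla F(x_j)$. The iteration is
$$x_{j+1}=x_j-\sigma_js_j,\qquad s_j=H_jg_j. \tag{2.1}$$
Put $p_j=s_j/\|s_j\|$, $t_j=\sigma_j\|s_j\|$ and $d_j=(g_j-g_{j+1})/t_j$. With the index $j$ omitted on the right, the update is
$$H_{j+1}=\Big(I-\frac{pd'}{d'p}\Big)H\Big(I-\frac{dp'}{d'p}\Big)+\frac{pp'}{d'p}-\phi\frac{ww'}{d'Hd},\qquad w=Hd-\frac{d'Hd}{d'p}\,p. \tag{2.2}$$
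The restricted class is $0\le\phi_j\le1$. It contains all the updates of [14], including BFGS ($\phi_j=0$) and DFP ($\phi_j=1$). Ritter's step size is
$$\sigma_j=\frac{g_j's_j}{2\,[F(x_j-s_j)-F(x_j)+g_j's_j]}. \tag{2.3}$$

Suppose that $\nabla F(z)=0$, that $G=G(z)$ is positive definite with bounded inverse, and that $\|G(x)-G\|=O(\|x-z\|)$. The method is unchanged if we replace $x$ by $LG^{1/2}(x-z)$, $F$ by $L^2F$, and $H_j$ by $G^{1/2}H_jG^{1/2}$. For large $L$ this gives the normalization in part i) below. We write
$$\epsilon_j=\|x_j\|,\qquad E_j=H_j-I,\qquad P_j=I-p_jp_j'.$$

**Assumption 1.** For some $\kappa\ge1$ the following hold.

i) $F$ is twice continuously differentiable for $\|x\|<1$, $\nabla F(0)=0$, and $\|G(x)-I\|\le\|x\|$.

ii) $H_0$ is symmetric, $\kappa^{-1}I\le H_0\le\kappa I$, and $0\le\phi_j\le1$ for all $j$.

iii) Each step is given by (2.3), or else satisfies $\|x_{j+1}\|\le\frac12$ and $|g_{j+1}'p_j|\le\kappa\|g_j\|^2$.

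iv) No $g_j$ vanishes, and $\epsilon_0\le\delta$, where $\delta>0$ is sufficiently small depending only on $\kappa$.

Part iii) admits exact line searches. Under the hypotheses of [14] the iterates converge and $H_j$, $H_j^{-1}$ are bounded. Such a run therefore satisfies Assumption 1 once finitely many steps are discarded.

In Sections 2 and 3, the constants $C\geq 1$ and those implied by $O$ and $\asymp$ depend only on $\kappa$, unless we say otherwise.

**Lemma 1.** Let Assumption 1 hold, and put $v_j=P_jH_jp_j$ and $h_j=p_j'H_jp_j$. Then:

i) $(2\kappa)^{-1}I\le H_j\le2\kappa I$, and $\epsilon_{j+1}\le q\epsilon_j$ for some $q=q(\kappa)<1$.

ii) $E_{j+1}=P_jE_jP_j-\phi_jv_jv_j'/h_j+O(\epsilon_j)$.

iii) $v_j=-b_jp_{j+1}+O(\epsilon_j)$, where $b_j\asymp\epsilon_{j+1}/\epsilon_j$.

*Proof.* Assume the bounds on $H_j$, and omit the index $j$. We have $g=x+O(\epsilon^2)$ and $g'p\ge\|g\|/(4\kappa^2)$.

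Both step rules give $t=g'p+O(\epsilon^2)$. For (2.3) this holds because the denominator is $\|s\|^2(1+O(\epsilon))$. For the other rule, strong convexity first gives $t=O(\epsilon)$, and then $g'p-g_{j+1}'p=t(1+O(\epsilon))$. Hence $t>0$ and
$$x_{j+1}=Pg+O(\epsilon^2),\qquad g_{j+1}=Pg+O(\epsilon^2),\qquad d=p+O(\epsilon).$$
The lower bound on $g'p$ now gives $\epsilon_{j+1}\le q\epsilon_j$.

Replacing $d$ by $p$ in (2.2) gives
$$H_{j+1}=\bar H+O(\epsilon),\qquad \bar H=PHP+pp'-\phi vv'/h,$$
which is ii). We have $\bar Hp=p$, and for $y\perp p$,
$$y'Hy\ge y'\bar Hy\ge y'Hy-(y'Hp)^2/h=\min_\lambda\,(y+\lambda p)'H(y+\lambda p).$$
So an interval that contains $1$ and the spectrum of $H$ also contains the spectrum of $\bar H$, an observation due to Fletcher [4]. The errors $O(\epsilon_j)$ have sum $O(\delta)$. Thus i) follows by induction if $\delta$ is small.

Since $PHg=0$, we have $PHPg=-(g'p)v$ and $v'g=\|s\|-h\,g'p$. Also $g'p=\|s\|\,p'H^{-1}p$. Therefore
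$$s_{j+1}=\bar HPg+O(\epsilon^2)=-\gamma\|s\|v+O(\epsilon^2),\qquad \gamma=(1-\phi)\,p'H^{-1}p+\phi/h\asymp1.$$
This is iii) with $b_j=\|s_{j+1}\|/(\gamma\|s_j\|)$. ∎

## 3. Upper bounds for the error

Given nonincreasing nonnegative sequences $\alpha=(\alpha_1,\alpha_2,\dots)$ and $\epsilon=(\epsilon_0,\epsilon_1,\dots)$, define for $i\ge1$
$$\beta_i(\alpha,\epsilon)=\min\Big\{\min_{0\le2l<i}\max(\alpha_{i-2l},\epsilon_l),\ \ \epsilon_{i-n}\Big\}. \tag{3.1}$$
The last entry is omitted when $i<n$. The number $\beta_i$ is nonincreasing in $i$. It is monotone and homogeneous in $(\alpha,\epsilon)$, and it involves $\epsilon_l$ only for $l<i$.

Suppose that $A$ terms of $\alpha$ and $B$ terms of $\epsilon$ exceed $\tau$. Then exactly $B+\min(A+B,n-1)$ of the $\beta_i$ exceed $\tau$. For null sequences this gives the following description.

> The sequence $(\beta_i)$ lists, in nonincreasing order, all the $\epsilon_l$ together with the $n-1$ largest members of the combined list $\alpha_1,\alpha_2,\dots,\epsilon_0,\epsilon_1,\dots$.

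For a run of the method, let $\beta_{ji}$ be the value of (3.1) for the sequences $(a_r(E_j))_{r\ge1}$ and $(\epsilon_{j+l})_{l\ge0}$.

**Lemma 2.** For $k\ge j$, the operator $P_k(E_k-E_j)$ has rank at most $k-j$.

*Proof.* Let $V_k=\operatorname{span}(H_jg_j,\dots,H_jg_k)$. Suppose that the range of $H_k-H_j$ lies in $V_k$, as it does for $k=j$. Then $p_k\in V_k$ and $H_kd_k\in V_{k+1}$. By (2.2) the range of $H_{k+1}-H_k$ lies in the span of these two vectors, so the supposition holds for all $k$. Since $p_k\in V_k$, we have $\dim P_kV_k\le k-j$. ∎

Define
$$\hat E_0=E_0,\qquad \hat E_{j+1}=E_{j+1}+\phi_jb_j^2\,p_{j+1}p_{j+1}'/h_j,\qquad c_j=p_j'\hat E_jp_j.$$
Lemma 1 gives
$$P_j\hat E_j=P_jE_j,\qquad P_j\hat E_jp_j=v_j,\qquad \hat E_{j+1}=P_j\hat E_jP_j+O(\epsilon_j). \tag{3.2}$$

Let $T_{jN}$ be the symmetric tridiagonal matrix with diagonal $c_j,\dots,c_N$ and off-diagonal $-b_j,\dots,-b_{N-1}$. Deleting its first row and last column leaves an upper triangular matrix $R_{jN}$ with diagonal $-b_j,\dots,-b_{N-1}$.

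**Lemma 3.** Let Assumption 1 hold. Then $a_i(R_{jN})\le C\beta_{ji}$ for $1\le i\le N-j$.

*Proof.* Fix $N$, and define operators $Z_j:\mathbb R^{N-j+1}\to X$ by their columns:
$$Z_N=(p_N),\qquad Z_j=(p_j,\ P_jZ_{j+1}).$$
Since $Z_jZ_j'=p_jp_j'+P_jZ_{j+1}Z_{j+1}'P_j$, induction gives $\|Z_j\|\le1$. Moreover $Z_j'p_j$ is the first unit vector $e$. By (3.2) and Lemma 1 iii),
$$Z_j'\hat E_jZ_j=\begin{pmatrix}c_j&v_j'Z_{j+1}\\ Z_{j+1}'v_j&Z_{j+1}'P_j\hat E_jP_jZ_{j+1}\end{pmatrix}
=\begin{pmatrix}c_j&-b_je'\\-b_je&Z_{j+1}'\hat E_{j+1}Z_{j+1}\end{pmatrix}+O(\epsilon_j).$$
Summing the geometrically decreasing errors gives
$$\|T_{jN}-Z_j'\hat E_jZ_j\|\le C\epsilon_j.$$
Without its first row, $Z_j'\hat E_jZ_j$ equals $Z_{j+1}'P_jE_jZ_j$. Hence
$$a_i(R_{jN})\le a_i(P_jE_j)+C\epsilon_j.$$

Deleting the first $l$ rows of $R_{jN}$ leaves $R_{j+l,N}$, preceded by zero columns. So for $0\le l<i$,
$$a_i(R_{jN})\le a_{i-l}(R_{j+l,N})\le a_{i-l}(P_{j+l}E_{j+l})+C\epsilon_{j+l}.$$
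If $2l<i$, the first term on the right is at most $a_{i-2l}(E_j)$ by Lemma 2. If $l=i-n$, it is zero because $P_{j+l}$ has rank $n-1$. ∎

**Theorem 1.** Let Assumption 1 hold. For every $j\ge0$ and every set $S$ of $m$ indices $k\ge j$,
$$\prod_{k\in S}\frac{\epsilon_{k+1}}{\epsilon_k}\le\prod_{i=1}^mC\beta_{ji}.$$
In particular,
$$\epsilon_{j+m}\le C^m\,\beta_{j1}\cdots\beta_{jm}\,\epsilon_j. \tag{3.3}$$
The constant $C$ depends only on $\kappa$.

*Proof.* Take $N>\max S$. The numbers $-b_k$, $k\in S$, are eigenvalues of $R_{jN}$. Weyl's inequality [17] states that the modulus of a product of $m$ eigenvalues of a matrix is at most the product of its $m$ largest singular values. Now apply Lemma 3 and Lemma 1 iii). ∎

For an integer $0\le\rho<n$ define
$$N_0=\dots=N_\rho=1,\qquad N_i=N_{i-1}+N_{\pi(i)},\qquad \pi(i)=\max\Big\{\Big\lfloor\frac{i-\rho-1}2\Big\rfloor,\ i-n\Big\}\quad(i>\rho).$$

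If $n<\infty$, then $N_m$ has the order of $\lambda^m$, where $\lambda>1$ solves $\lambda^n=\lambda^{n-1}+1$.

If $n=\infty$ and $\rho=0$, the sequence is $1,2,3,5,7,10,13,\dots$, and $2N_m$ is the number of partitions of $2m+2$ into powers of two. Mahler's theorem on these partitions [11] gives
$$\log N_m\sim\frac{(\log m)^2}{2\log2}.$$
The same asymptotic formula holds for every fixed $\rho$ when $n=\infty$. Indeed, the sequence for $\rho=0$, shifted by $\rho$ places, solves the recurrence for $\rho$, and any two positive solutions have bounded ratio.

**Theorem 2.** Let Assumption 1 hold, and let $A,\gamma,\nu>0$.

i) If $\operatorname{rank}E_0\le\rho<n$, or if $n<\infty$ and $\rho=n-1$, then $\epsilon_m\le\exp(-cN_m)$ with $c=c(\kappa,\rho)>0$.

ii) If $a_i(E_0)\le Ai^{-\nu}$ for all $i$, then $\epsilon_m\le(A_1/m)^{\nu m}$ for $m\ge1$, with $A_1=A_1(\kappa,A,\nu)$.

iii) If $a_i(E_0)\le A\exp(-\gamma i^\nu)$ for all $i$, then $\log(1/\epsilon_m)\ge(1-o(1))\,\gamma m^{1+\nu}/(1+\nu)$.

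*Proof.* i) Put $\ell_m=\log(1/(C\epsilon_m))$, with $C$ from Theorem 1. For small $\delta$ we have $\ell_m\ge1$. Moreover $\beta_{0i}\le\kappa$ for all $i$, and $\beta_{0i}\le\epsilon_{\pi(i)}$ for $i>\rho$. By (3.3), for $m\ge\rho$,
$$\ell_m\ge S_m:=-\rho\log(C\kappa)+\sum_{i=\rho+1}^m\ell_{\pi(i)}.$$
Choose $m_0=m_0(\kappa,\rho)$ with $S_{m_0}\ge1$, and put $c=2^{-m_0}\le1/N_{m_0}$. Then $\ell_m\ge cN_m$ for $m\le m_0$. Induction gives $S_m\ge cN_m$ for $m\ge m_0$.

ii) Take $l=\lfloor i/4\rfloor$ in (3.1). Since $\epsilon_l\le q^l$, we get $\beta_{0i}\le A_2i^{-\nu}$. Insert this in (3.3).

iii) Suppose that $\log(1/\epsilon_l)$ grows at least like $l^s$, which is true for $s=1$. With $l=\lfloor i/4\rfloor$, (3.3) improves $s$ to $1+\min(s,\nu)$. Finitely many repetitions give $s=1+\nu$. Now take $l=\lfloor\eta i\rfloor$ with $0<\eta<\frac12$. For large $i$,
$$\log(1/\beta_{0i})\ge\gamma(1-2\eta)^\nu i^\nu-\log A.$$
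Sum over $i$ and let $\eta\to0$. ∎

**Remark.** For $n=\infty$, the exponent in ii) and the leading term in iii) are attained by quadratics. Let $\alpha$ be positive and nonincreasing, let $F(x)=\frac12\|x\|^2$ on $\ell^2$, and put
$$E_0=\tfrac14\sum_{k\ge0}\alpha_{k+1}(e_k+e_{k+1})(e_k+e_{k+1})',$$
where $(e_k)$ is the standard basis. Then $a_i(E_0)\le\alpha_i$. Start BFGS with $p_0=e_0$ and use the step (2.3). The error terms in Lemma 1 vanish, so $p_j=\pm e_j$ and $b_j=\alpha_{j+1}/4$. Hence $\epsilon_m/\epsilon_{m-1}\asymp\alpha_m$.

The next theorem contains Theorem 2 of [14].

**Theorem 3.** Let Assumption 1 hold.

i) If $E_0$ is compact, then $\epsilon_{j+1}/\epsilon_j\to0$.

ii) If $n<\infty$, the number of indices $j$ with $\epsilon_{j+n}>\tau\epsilon_j^2$ is $O(\log\log(1/\tau))$ as $\tau\to0$. The implied constant depends on $\kappa$ and $n$.

*Proof.* The rows of $R_{0N}$ have norms $r_k=(b_k^2+c_{k+1}^2+b_{k+1}^2)^{1/2}$, apart from the last two, which are truncated. Rows whose indices are congruent modulo $3$ are orthogonal. If $i$ such rows have norm above $\tau$, then $a_i(R_{0N})>\tau$. Letting $N\to\infty$ and using Lemma 3, we obtain
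$$\#\{k:r_k>\tau\}\le3\,\#\{i:C\beta_{0i}>\tau\}. \tag{3.4}$$
The right side is finite if $E_0$ is compact. This proves i), because $b_k\le r_k$.

Let $n<\infty$ and $R=R_{j,j+n}$. Lemma 3 gives $a_n(R)\le C\epsilon_j$. Therefore
$$\frac{\epsilon_{j+n}}{\epsilon_j}\le C^n|\det R|\le C^{n+1}\epsilon_j\|R\|^{n-1},\qquad \|R\|\le3\max_{j\le k<j+n}r_k.$$
Since $\beta_{0i}\le\epsilon_{i-n}$ for $i\ge n$, Theorem 2 i) shows that the right side of (3.4) is $O(\log\log(1/\tau))$. Apply this with $\tau$ replaced by a suitable constant multiple of $\tau^{1/(n-1)}$. ∎

## 4. Attainment of the bounds

Fix $2\le n\le\infty$, a null sequence $1\ge\alpha_1\ge\alpha_2\ge\dots\ge0$, and a number $0<\bar\epsilon\le\delta$, where $\delta$ belongs to $\kappa=2$. All implied constants in this section are absolute. The number $\theta>0$ is a small absolute constant, chosen last.

We shall construct gradients and BFGS matrices first, and the function afterwards. The idea is that each step removes one eigenvalue of $E_k$ and creates one or two much smaller ones.

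We begin with nominal errors $\Psi_0=\bar\epsilon>\Psi_1>\cdots$. Merge the $\alpha_i$ and the $\Psi_k$ in nonincreasing order, placing $\alpha_i$ first in case of a tie. Assign consecutive *positions* $1,2,\dots$ to the members of this list as follows.

- Among the first $n-1$ members, each $\alpha_i$ receives one position, called an *initial block*. Each $\Psi_k$ among them receives two positions, called a *pair*.
- Among the later members, the $\alpha_i$ are dropped. Each $\Psi_k$ receives one position, called a *single*.

Initial blocks, pairs and singles are all called *blocks*. By the description after (3.1), the value at position $m$ is $\beta_m(\alpha,\Psi)$. If $m$ is the first position of a block, put
$$\omega_m=\theta^{m^2}\beta_m(\alpha,\Psi),$$
and call this number the *scale* of the block. At the second position of a pair put $\omega_m=\omega_{m-1}$. Finally let $\Psi_m=\omega_m\Psi_{m-1}$.

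The block of $\Psi_k$ starts at a position $\ge k+1$, and at a position $\ge k+2$ if it is a single. So the first $m$ positions depend only on $\Psi_0,\dots,\Psi_{m-1}$, and the definition is not circular. Every $\Psi_k$ has a block because $\alpha_i\to0$. We have $\omega_1\le\theta$, and
$$\omega_m\le\theta^m\omega_{m-1}\quad\text{whenever } m\ge2\text{ starts a block}. \tag{4.1}$$

Let $X$ have an orthonormal basis consisting of $e_0$ and one vector $e_B$ for each initial block or pair $B$. Its dimension is $n$. Writing $\omega_B$ for the scale of $B$, put
$$E_0=\tfrac32\sum_{B\ \rm initial}\omega_B(e_0+e_B)(e_0+e_B)',\qquad g_0=\tfrac12\bar\epsilon H_0^{-1}e_0.$$
Then $p_0=e_0$, and (4.1) gives $a_i(E_0)\le6\theta\alpha_i\le\alpha_i$.

Each step of the construction has the following form.

**Lemma 4.** Let $H=I+E$ with $\|E\|\le\frac12$, and let $g\ne0$. Put $p=Hg/\|Hg\|$, $P=I-pp'$ and $v=PHp$. Let $u\perp p$ be a unit vector with $PEPu=\mu u$, and put $\xi=u'v$. For small $\omega>0$ define
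$$\chi=1+\tfrac32\omega-\omega^2(1+\mu),\qquad t=\chi\,g'p,\qquad d=(p+\omega u)/\chi,\qquad g_+=g-td.$$
Then $g_+'p=0$. If $I+E_+$ is the BFGS update of $H$, then $E_+$ agrees with $PEP$ on $\{p,u\}^\perp$. On the span of $p,u$ it has the matrix
$$\begin{pmatrix}\frac32\omega&-\omega(1+\mu)\\-\omega(1+\mu)&\mu\end{pmatrix}. \tag{4.2}$$
Moreover
$$(I+E_+)g_+=-(g'p)\,\big[\,v-\xi u+(\xi+\omega(1+\mu))(u-\omega p)\,\big]. \tag{4.3}$$

*Proof.* Put $Q=I-\omega pu'$. Then $I-pd'/d'p=QP$, so the update is $QPHPQ'+\chi pp'$. This gives the statements on $E_+$. Since $g_+=g-(g'p)(p+\omega u)$, we have $g_+'p=0$. As $PHg=0$, the left side of (4.3) is
$$QPHg_+=-(g'p)\,Q\big(v+\omega(1+\mu)u\big).\qquad∎$$

In step $k\ge0$ we apply Lemma 4 to $H_k,g_k$, taking for $\omega$ the scale of the block $B$ of $\Psi_k$.

- If $B$ is a pair, take $u=e_B$. This vector has not been used before, so $E_ku=0$ and $u\perp g_k$. Thus $\mu=\xi=0$.
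- If $B$ is a single, take for $u$ the normalized projection of $v_k$ onto the eigenspace of $P_kE_kP_k$ associated with position $k+1$. This eigenspace is identified in the next proof.

We have $\|E_{k+1}\|\le\|E_k\|+O(\omega)$, so all $E_k$ are $O(\theta)$. They are also compact. Let $b_k$ be the norm of the bracket in (4.3). Then
$$\|g_{k+1}\|/\|g_k\|\asymp b_k=O(\theta).$$

**Lemma 5.** There is an absolute constant $K_1$ such that, for small $\theta$, the construction is well defined and
$$K_1^{-k}\omega_k\le\|g_k\|/\|g_{k-1}\|\le K_1^k\omega_k\qquad(k\ge1).$$

*Proof.* Let $M_k$ be the spectral measure of $E_k$ for the vector $b_{k-1}p_k$. Let $\tilde M_k$ be the spectral measure of $P_kE_kP_k$ for $v_k$. For an atom of mass $w$ in a block of scale $\omega$, call $w/\omega^2$ its *reduced mass*. Put $\eta_l=\sqrt\theta\,2^{-l}$. We prove the following statements for $k\ge1$, with an absolute constant $K$.

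(a) The atoms of $M_k$ correspond one-to-one to the positions $m\ge k$ that lie in initial blocks or in the blocks of $\Psi_0,\dots,\Psi_{k-1}$.

(b) A complete pair of scale $\omega$ has atoms at $2\omega$ and $-\omega/2$, with mass ratio $1:4$. An initial block or a single of scale $\omega$ has its atom at $\frac32\omega$. These locations and ratios are correct up to factors between $\exp(\pm\sum_{l<k}\eta_l)$. If $k$ is the second position of a pair, the remaining atom of that pair lies in $[\omega_k,2\omega_k]$.

(c) The reduced masses, together with the number $1$, lie within a factor $K^k$ of one another.

The measure $\tilde M_0$ has an atom at $\frac32\omega_B$ of reduced mass $\frac94$ for each initial block $B$, and no other atoms. We now pass from $M_k$ to $\tilde M_k$ for $k\ge1$, and then from $\tilde M_k$ to $M_{k+1}$ for $k\ge0$. Put $\vartheta=K^k\theta^{k+1}$.

*From $M_k$ to $\tilde M_k$.* Normalize $M_k$ to mass one, and let
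$$f(\zeta)=p_k'(E_k-\zeta)^{-1}p_k=\sum\frac{w}{\mu-\zeta},$$
where the sum runs over its atoms $\mu$ and their normalized masses $w$. The Schur complement formula reads
$$\frac1{f(\zeta)}=p_k'E_kp_k-\zeta-\int\frac{d\tilde M_k(\mu)}{\mu-\zeta}. \tag{4.4}$$
Hence the nonzero atoms of $\tilde M_k$ are the nonzero zeros of $f$. The mass at such a zero is $1/\dot f$, where the dot denotes the derivative.

Call the atoms of the block containing position $k$ the *head*, and call the others *waiting*. Split $f=f_H+f_W$ accordingly. A waiting atom of scale $\omega$ has $\omega\le\theta^{k+1}\omega_k$, and by (c) it has $w\le K^k(\omega/\omega_k)^2$. With (4.1) this gives
$$\sum_{\rm waiting}w=O(\vartheta),\qquad \sum_{\rm waiting}\frac w\omega=O\Big(\frac{\vartheta}{\omega_k}\Big),\qquad \frac{w\,\omega_k}{\omega}\le\vartheta. \tag{4.5}$$
So each head atom has normalized mass $\asymp1$. If $\hat w_H$ is the reduced mass of one of them in $M_k$, then
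$$b_{k-1}^2\asymp\hat w_H\,\omega_k^2. \tag{4.6}$$

For a head with one atom, $f_H=w/(\mu-\zeta)$. For a complete pair with atoms $\mu_1>0>\mu_2$, part (b) gives
$$f_H(\zeta)=\frac{(w_1+w_2)(\zeta-\zeta_0)}{(\mu_1-\zeta)(\zeta-\mu_2)},\qquad \zeta_0=\tfrac32\omega_k\big(1+O(\sqrt\theta)\big).$$
Let $J_0=[\frac54\omega_k,\frac74\omega_k]$ in the second case, and let $J_0$ be empty in the first. In both cases $\lambda:=1/|f_H(0)|\asymp\omega_k$. For real $\zeta\notin J_0$, the number $|f_H(\zeta)|$ is at least a constant times $1/(\omega_k+|\zeta|)$.

Surround each waiting atom $\mu$ of scale $\omega$ by the interval $J_\mu=\{|\zeta-\mu|\le\omega/10\}$. Outside these intervals, (4.5) gives $f_W=O(\vartheta/(\omega_k+|\zeta|))$. Hence all zeros of $f$ lie in $J_0$ or in some $J_\mu$. Also $f(iy)$ has a nonzero limit as $y\to0$, so by (4.4) $\tilde M_k$ has no atom at $0$.

If $J_0$ is nonempty, then $f$ changes sign on it and $\dot f\asymp\omega_k^{-2}$ there. This gives exactly one atom of $\tilde M_k$ in $J_0$, with reduced mass $\asymp1$. We assign it to position $k+1$.

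On $J_\mu$ write $f=w/(\mu-\zeta)+f_0$. The distance from $J_\mu$ to any other atom is at least a constant times the larger of the two scales. So (4.5) yields
$$f_0=f_H(0)(1+O(\vartheta)),\qquad \dot f_0=O\big(1/(\omega\omega_k)\big).$$
The zeros of $f$ in $J_\mu$ are the fixed points of $\zeta\mapsto\mu+w/f_0(\zeta)$. By (4.5) this map takes values $\mu+O(\vartheta\omega)$ and has derivative $O(\vartheta)$. There is therefore exactly one zero, located at $\mu(1+O(\vartheta))$. Its mass is
$$\big(f_0^2/w+\dot f_0\big)^{-1}=w\lambda^2(1+O(\vartheta)).$$

Thus each waiting atom survives. Its location, and the mass ratio within its pair if it has one, change by factors $1+O(\vartheta)$. By (4.6), a reduced mass $\hat w$ becomes a number $\asymp\hat w/\hat w_H$.

*From $\tilde M_k$ to $M_{k+1}$.* Let $\omega$ be the scale of the block of $\Psi_k$.

Suppose first that this block is a pair, so that $\mu=\xi=0$. The matrix (4.2) has eigenvalues $2\omega$ and $-\omega/2$, with eigenvectors $(2,-1)/\sqrt5$ and $(1,2)/\sqrt5$. By (4.3), $M_{k+1}$ consists of $\tilde M_k$ and two new atoms at these points. Their masses are $\omega^2(1+2\omega)^2/5$ and $\omega^2(2-\omega)^2/5$. Note that $\omega\le\vartheta$.

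Suppose next that the block is a single. It does not contain position $k+1$, so $\tilde M_k$ has an atom $\mu$ for that position. This defines $u$, and the mass of the atom is $\xi^2$. We have $|\mu|\asymp\omega_{k+1}$ and $\omega\le\theta^{k+2}\omega_{k+1}$. The bounds on the reduced masses give
$$\omega/|\mu|+\omega/\xi=O(\vartheta).$$
The eigenvalues of (4.2) are therefore $\mu(1+O(\vartheta))$ and $\mu_*=\frac32\omega(1+O(\vartheta))$. An eigenvector for $\mu_*$ is
$$p+\frac{\omega(1+\mu)}{\mu-\mu_*}\,u.$$
Its inner product with $u-\omega p$ is $\omega(1+\mu_*)/(\mu-\mu_*)$. By (4.3) the new atom has mass $(\xi\omega/\mu)^2(1+O(\vartheta))$, so its reduced mass is comparable to that of the atom $\mu$. The mass of the atom $\mu$ changes by a factor $1+O(\vartheta)$. The other atoms are unchanged.

For $k\ge1$, every reduced mass in $M_{k+1}$ is thus within an absolute factor of some quotient $\hat w/\hat w_H$ formed in $M_k$, and the quotient $1$ is among these. For $k=0$, all the reduced masses are $\asymp1$. So (c) holds for $k+1$ if $K$ is a large absolute constant. Now choose $\theta$ so small that all the relative errors $O(K^k\theta^{k+1})$ of step $k$ together are below $\eta_k$, for every $k$. Then (a) and (b) hold for $k+1$ as well.

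The lemma follows from (4.6) and (c). ∎

**Theorem 4.** There is an absolute constant $c>0$ with the following property. Let $2\le n\le\infty$, let $1\ge\alpha_1\ge\alpha_2\ge\cdots$ tend to zero, and let $0<\bar\epsilon\le\delta$. Then there are a strongly convex function $F$ on $\mathbb R^n$ (on $\ell^2$ if $n=\infty$) with $1$-Lipschitz Hessian, a point $x_0$ and a matrix $H_0$ such that the BFGS method with step size (2.3) has these properties.

i) Assumption 1 holds with $\kappa=2$, $\ \bar\epsilon/4\le\epsilon_0\le\bar\epsilon$, and $a_i(E_0)\le\alpha_i$ for all $i$.

ii) Every step is an exact line search.

iii) $\epsilon_m\ge c^{m^2}\beta_m(\alpha,\epsilon)\,\epsilon_{m-1}$ for every $m\ge1$.

*Proof.* Take the sequences constructed above. By Lemma 5, after increasing $K_1$,
$$K_1^{-(k+1)^2}\Psi_k\le\|g_k\|\le K_1^{(k+1)^2}\Psi_k. \tag{4.7}$$
The scale used in step $k$ is at most $\theta^{(k+1)^2}\Psi_k$. For small $\theta$ this is at most $\sqrt\theta\,\|g_k\|$. Hence $d_k-p_k$ and $\chi_k-1$ are $O(\sqrt\theta\,\|g_k\|)$.

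Put $x_k=\sum_{l\ge k}t_lp_l$, so that $x_{k+1}=x_k-t_kp_k$. Since $g_k=\sum_{l\ge k}t_ld_l$, we have
$$y_k:=g_k-x_k=O(\sqrt\theta\,\|g_k\|^2).$$
Thus $\epsilon_k=\|g_k\|(1+O(\sqrt\theta))$ and $\epsilon_{k+1}=O(\theta\epsilon_k)$. In particular the balls $\|x-x_k\|\le\epsilon_k/2$ are disjoint.

Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $0$, and zero on $[\frac14,\infty)$. Define
$$F(x)=\tfrac12\|x\|^2+\Phi(x),\qquad \Phi(x)=\sum_{k\ge0}\psi\Big(\frac{\|x-x_k\|^2}{\epsilon_k^2}\Big)\big(\gamma_k+y_k'(x-x_k)\big).$$
For any numbers $\gamma_k$ we have $\nabla F(x_k)=g_k$. The step (2.3) has length $t_k$ exactly when
$$\gamma_k=\Phi(x_k-s_k)+y_k's_k+\tfrac12(1-\chi_k^{-1})\|s_k\|^2. \tag{4.8}$$

Use the norm $\sup_k|\gamma_k|/\epsilon_k^3$. We have $x_k-s_k=-y_k-E_kg_k=O(\sqrt\theta\,\epsilon_k)$, and $\|x\|\ge\epsilon_l/2$ on the support of the $l$-th term of $\Phi$. So the right side of (4.8) is an affine function of $(\gamma_k)$ with Lipschitz constant $O(\theta^{3/2})$. Its value at zero has norm $O(\sqrt\theta)$. By the contraction principle, (4.8) has a solution with $\gamma_k=O(\sqrt\theta\,\epsilon_k^3)$.

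With this choice, the derivative of order $r\le3$ of the $k$-th term of $\Phi$ is $O(\sqrt\theta\,\epsilon_k^{3-r})$. The series therefore converges uniformly together with its first two derivatives. Since the supports are disjoint, the Hessian of $\Phi$ has norm and Lipschitz constant $O(\sqrt\theta)$. The gradient and Hessian of $\Phi$ vanish at $0$.

Hence $F$ has the stated properties, and the constructed sequences form its BFGS run. Part i) follows. Part ii) follows from $g_{k+1}'p_k=0$ and convexity.

Finally, (4.7) gives $\beta_m(\alpha,\epsilon)\le2K_1^{m^2}\beta_m(\alpha,\Psi)$. Lemma 5 gives
$$\epsilon_m/\epsilon_{m-1}\ge\tfrac12K_1^{-m}\omega_m\ge\tfrac12K_1^{-m}\theta^{m^2}\beta_m(\alpha,\Psi).$$
These two inequalities prove iii). ∎

By Dixon's theorem [2, 3], all restricted Broyden methods generate the same points under exact line searches. With such searches the example therefore applies to every member of the class.

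For $n,\alpha,\bar\epsilon$ as in Theorem 4, let $W_m$ be the supremum of $\epsilon_m$ over all runs in dimension $n$ that satisfy Assumption 1 with $\kappa=2$, $\epsilon_0\le\bar\epsilon$ and $a_i(E_0)\le\alpha_i$ for all $i$. Define
$$U_0=\bar\epsilon,\qquad U_m=\beta_m(\alpha,U)\,U_{m-1}.$$

**Theorem 5.**

i) There are positive constants $c_m,C_m$, depending only on $m$, such that
$$c_mU_m\le W_m\le C_mU_m.$$

ii) Let $0\le\rho<n$, $\ \alpha_1=\dots=\alpha_\rho=1$, and $\alpha_i=0$ for $i>\rho$. Then $U_m=\bar\epsilon^{\,N_m}$. Moreover, the run of Theorem 4 satisfies $\epsilon_m\ge\exp(-AN_m)$ for all $m$, with $A$ independent of $m$. So Theorem 2 i) is sharp up to the constant in the exponent.

*Proof.* i) Use induction on $m$. The number $\beta_i$ is monotone and homogeneous, and it involves only errors with index below $i$. The upper bound then follows from (3.3), and the lower bound from Theorem 4.

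ii) For these data, $\beta_i(\alpha,\epsilon)=1$ for $i\le\rho$ and $\beta_i(\alpha,\epsilon)=\epsilon_{\pi(i)}$ for $i>\rho$. This gives the formula for $U_m$.

For the run of Theorem 4 put $\ell_m=\log(1/\epsilon_m)$ and $D=\log(1/c)$, where we may assume $c<1$. Then
$$\ell_m\le\ell_{m-1}+\ell_{\pi(m)}+Dm^2\qquad(m>\rho).$$
For large $m$ we have $\pi(m)\ge m/3$. Hence $\ell_m^*=\ell_m+18Dm^2$ satisfies $\ell_m^*\le\ell_{m-1}^*+\ell_{\pi(m)}^*$ for large $m$. Choose $A$ so that $\ell_m^*\le AN_m$ for the finitely many remaining indices, and use induction. ∎

A gap remains between the factor $C$ per step in Theorem 1 and the factor $c^{m^2}$ in Theorem 4. In the cases of Theorem 2 it does not affect the order of growth of $\log(1/\epsilon_m)$, by Theorem 5 ii) and, for $n=\infty$, the remark after Theorem 2. We have not closed it for arbitrary sequences $\alpha$.

## References

[1] W. Burmeister, "Die Konvergenzordnung des Fletcher-Powell-Algorithmus", *Z. Angew. Math. Mech.* 53 (1973) pp. 693–699.

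[2] L. C. W. Dixon, "Quasi-Newton algorithms generate identical points", *Math. Programming* 2 (1972) pp. 383–387.

[3] L. C. W. Dixon, "Variable metric algorithms: necessary and sufficient conditions for identical behaviour on non-quadratic functions", *J. Optim. Theory Appl.* 10 (1972) pp. 34–40.

[4] R. Fletcher, "A new approach to variable metric algorithms", *Computer J.* 13 (1970) pp. 317–322.

[5] A. Griewank, "The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces", *SIAM J. Numer. Anal.* 24 (1987) pp. 684–705.

[6] A. Griewank, S. Schlenkrich and A. Walther, "A quasi-Newton method with optimal R-order without independence assumption", Matheon preprint (2006).

[7] Q. Jin, R. Jiang and A. Mokhtari, "Non-asymptotic global convergence rates of BFGS with exact line search", *Math. Programming* 219 (2026) pp. 667–704.

[8] Q. Jin and A. Mokhtari, "Non-asymptotic superlinear convergence of standard quasi-Newton methods", *Math. Programming* 200 (2023) pp. 425–473.

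[9] J. Kumada, N. Marumo and A. Takeda, "Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence", arXiv:2612.45875.

[10] B. Liu, C. Li and Z. Wen, "The minimum Q-order of BFGS with exact line search is one", arXiv:2609.00596.

[11] K. Mahler, "On a special functional equation", *J. London Math. Soc.* 15 (1940) pp. 115–123.

[12] C. C. Paige, "An augmented stability result for the Lanczos Hermitian matrix tridiagonalization process", *SIAM J. Matrix Anal. Appl.* 31 (2010) pp. 2347–2359.

[13] M. J. D. Powell, "On the rate of convergence of variable metric algorithms for unconstrained optimization", *Proc. Int. Congress of Mathematicians, Warszawa 1983*, vol. 2 (1984) pp. 1525–1539.

[14] K. Ritter, "On the rate of superlinear convergence of a class of variable metric methods", MRC Technical Summary Report 1950 (1979); *Numer. Math.* 35 (1980) pp. 293–313.

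[15] A. Rodomanov and Y. Nesterov, "New results on superlinear convergence of classical quasi-Newton methods", *J. Optim. Theory Appl.* 188 (2021) pp. 744–769.

[16] J. Stoer, "On the convergence rate of imperfect minimization algorithms in Broyden's β-class", *Math. Programming* 9 (1975) pp. 313–335.

[17] H. Weyl, "Inequalities between the two kinds of eigenvalues of a linear transformation", *Proc. Nat. Acad. Sci. USA* 35 (1949) pp. 408–411.

[18] R. Winther, "Some superlinear convergence results for the conjugate gradient method", *SIAM J. Numer. Anal.* 17 (1980) pp. 14–17.

[19] J. Xu and J. Hu, "A counterexample to a three-step convergence bound for BFGS with exact line search", arXiv:2611.02719.

[20] Y. Yuan, "On the least Q-order of convergence of variable metric algorithms", *IMA J. Numer. Anal.* 4 (1984) pp. 233–239.
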